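\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Hidden concavity of the ellipsoidal likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the likelihood of the ellipsoidal density of Brazey,
Godichon-Baggioni and Portier can be maximized globally. One extra parameter
gives a relaxation which is concave at each noise level. For data in $\R^d$,
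$d\ge2$, lying on no quadric, it overestimates the best mean log-likelihood by
at most an explicit constant $\gamma_d\sim1/(2d)$, and this constant is optimal.
For large samples from the model in a fixed dimension $d\ge3$, the relaxation is
exact with probability tending to one, uniformly over bounded noise levels. The
plane is critical: with $n\ge6$ fixed and vanishing noise, the probability of
exactness tends to $1/2$, and the other outcome is the direct ellipse fit of
Fitzgibbon, Pilu and Fisher. For arbitrary weighted data in unbounded dimension,
maximizing the likelihood is NP-hard.
\end{abstract}

\noindent\textbf{Keywords:} Ellipsoidal density; Maximum likelihood; Convex
relaxation; EM algorithm.

\section{Introduction}

Ellipsoids are a standard way to summarize the point clouds produced by imaging
sensors. Fitting methods fall into two groups. Algebraic methods penalize the
values of the equation of the quadric at the data points. Several of them can be
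solved globally, as eigenvalue problems \cite{FPF,KV} or semidefinite programs
\cite{Cal}; see \cite{MD} for a recent method and a comparison. Geometric
methods penalize a distance to the surface. They are not convex, and are solved
by local iterations \cite{Ahn}.

Probabilistic models have the further advantage of handling outliers or several
objects through mixtures \cite{BP,Zhao}. Following work on spheres \cite{BP,GP},
Brazey, Godichon-Baggioni and Portier \cite{BGP} introduced mixtures of the
density
\begin{equation}\label{eq:f}
f(x)\ \propto\ \exp\Big(-\frac1{2\sigma^2}
\Big(\sqrt{(x-\mu)^T\Sigma^{-1}(x-\mu)}-1\Big)^2\Big),\qquad x\in\R^d .
\end{equation}
This density is not log-concave, and its likelihood equations have no closed
form solution. Their EM algorithm therefore uses a multiple of the covariance
matrix in place of the maximizer in $\Sigma$.

In this work we ask whether the global maximum can nevertheless be computed. The
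idea is to add a constant $c\ge0$ under the square root in \eqref{eq:f}, without
changing the normalization. At fixed $\sigma$, the log-likelihood becomes a
concave function of the quadratic polynomial under the root. The ingredients of
this step are classical. Merging location and scatter into one matrix of size
$d+1$ is a device of Kent and Tyler \cite{KT}. The convexity of
$t\mapsto(\sqrt t-1)^2$ underlies full-dimensional scaling \cite{dL} and the
relaxations of range-based localization, which are not exact in general
\cite{BSL}. Sra and Hosseini \cite{SH} globally maximize a wide class of
elliptical likelihoods, with the center known. To our knowledge, no global
guarantee was available for \eqref{eq:f} with unknown center.

Our objective is to determine what the extra parameter costs, when $\mu$,
$\Sigma$ and $\sigma$ are all unknown. For data lying on no quadric we find the
exact worst-case cost, which is $\frac12\log(27/16)\simeq0.26$ per observation
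in dimension three. For $d\ge3$ there is no cost at all, with probability
tending to one, for large samples from \eqref{eq:f}. In the plane, for a fixed
sample size $n\ge6$ and small noise, exactness is decided by the sign of the
skewness of the residuals. We also show that an efficient exact method for all
weighted data in all dimensions would imply $\mathrm P=\mathrm{NP}$.

Section \ref{s:model} defines the relaxation. Section \ref{s:est} treats
estimation from arbitrary data, including the M-step for mixtures. Section
\ref{s:exact} concerns exactness. All proofs are in the Appendix.

\section{The relaxed ellipsoidal model}\label{s:model}

Throughout, $d\ge2$. A \emph{quadratic} is a real polynomial $P$ on $\R^d$ of
degree at most two. We write $A_P$ for the symmetric matrix of its part of
degree two, and $\|P\|$ for the Euclidean norm of its coefficients.

\subsection{The relaxed density}

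Let $\cQ$ be the convex cone of nonnegative quadratics $q$ with $A_q\succ0$.
Its elements are
\[
q(x)=(x-\mu)^TA(x-\mu)+c,\qquad A\succ0,\quad c\ge0 .
\]
We call $c$ the \emph{offset}, and denote by $\cQ_0$ the nonconvex subset where
$c=0$. For $q\in\cQ$ and $a\ge0$, set
\[
f_{q,a}(x)=\frac{\Gamma(d/2)}{2\pi^{d/2}}\,\frac{\sqrt{\det A}}{I(a)}\,
e^{-(\sqrt{q(x)}-a)^2/2},\qquad
I(a)=\int_0^\infty\rho^{d-1}e^{-(\rho-a)^2/2}\,d\rho .
\]
The density \eqref{eq:f} is the case $c=0$, $a=1/\sigma$,
$A=(\sigma^2\Sigma)^{-1}$. The value $a=0$ adds its Gaussian limits and changes
none of the suprema below.

\begin{lem}\label{l:mass}
We have $\int f_{q,a}\le1$, with equality if and only if $c=0$.
\end{lem}

A positive offset thus wastes probability mass, which is why the likelihood
tends to avoid it.

\subsection{The relaxed likelihood}

Consider points $x_1,\dots,x_n$ with positive weights $w_i$ of sum one. Write
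$\Pn g=\sum_iw_ig(x_i)$, and let $\bar x$ and $S$ be the weighted mean and
covariance. We assume that
\begin{equation}\tag{A}
\text{no nonzero quadratic vanishes at all the }x_i .
\end{equation}
This holds almost surely for $n\ge(d+1)(d+2)/2$ points drawn independently from
a density. Up to a constant, $\Pn\log f_{q,a}$ equals
\[
L(q,a)=\tfrac12\log\det A-\tfrac12\Pn(\sqrt q-a)^2-\log I(a).
\]
The maximum likelihood problem and its relaxation are
\[
\Lambda_0=\sup_{q\in\cQ_0,\ a\ge0}L(q,a),\qquad
\Lambda=\sup_{q\in\cQ,\ a\ge0}L(q,a).
\]
The relaxation is \emph{exact} if $\Lambda$ is attained and every maximizer has
$c=0$. Its maximizers are then precisely the maximum likelihood estimates.

\begin{lem}\label{l:conc}
Assume {\rm(A)} and fix $a\ge0$. Then $L(\cdot,a)$ is concave on $\cQ$ and has a
unique maximizer. A point $q\in\cQ_0$ which is stationary in $(\mu,A)$, with
$\mu\notin\{x_i\}$, is this maximizer if and only if $\Pn(a/\sqrt q)\le1$.
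\end{lem}

At fixed $\sigma$, a solution of the likelihood equations of \eqref{eq:f} is
therefore the global maximum as soon as the Mahalanobis radii of the data have
harmonic mean at least one. Both lemmas are proved in Appendix \ref{a:lem}.

\section{Parameters estimation}\label{s:est}

\subsection{Removing the offset}

To return to a true density, we delete the offset and refit the scale and the
noise level. Define accordingly
\[
\ell(q)=\max_{k>0,\ a\ge0}L(k^2q,a).
\]
This is a strictly concave problem in the two variables $(k^2,ak)$ (Appendix
\ref{a:norm}). We say that $q\in\cQ_0$ is \emph{hollow} if
$\min_iq(x_i)\ge(d-1)^{-2}\,\Pn q$. For $d=3$, this means that no Mahalanobis
radius is below half of their root mean square. Finally, set
\[
\gamma_d=\int_0^{1/(d-1)}\frac{1-(d-1)s}{1-s^2}\,ds
=\frac12\log\frac{d^d\,(d-2)^{d-2}}{(d-1)^{2d-2}} ,
\]
so that $\gamma_2=\log2$, $\gamma_3=\frac12\log(27/16)$ and
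$\gamma_d\sim1/(2d)$.

\begin{thm}\label{t:gap}
Assume {\rm(A)}, and let $q\in\cQ$ have offset $c$.
\begin{enumerate}
\item $\Lambda$ and $\Lambda_0$ are finite. They are attained if $d\ge3$.
\item $\ell(q-c)\ge\ell(q)-\gamma_d$. Hence $0\le\Lambda-\Lambda_0\le\gamma_d$.
\item If $c>0$ and $q-c$ is hollow, then $\ell(q-c)>\ell(q)$.
\end{enumerate}
The supremum of $\Lambda-\Lambda_0$ over all weighted data sets satisfying
{\rm(A)} is equal to $\gamma_d$.
\end{thm}

See Appendix \ref{a:gap} for the proof.

\subsection{Computation of the estimates}

At fixed $a$, maximizing $L$ is a determinant maximization problem under linear
matrix inequalities \cite{VBW}. We do not claim joint concavity in $(q,a)$, and
treat the scalar $a$ by a grid. Its range depends on the residual of an
algebraic fit,
\[
\delta=\min\{\Pn|P|:\ P\text{ quadratic},\ A_P\succeq0,\ \tr(A_PS)=1\},
\]
which is positive under (A). Given $\eta\in(0,1]$, the algorithm has two steps.
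\begin{itemize}
\item \textbf{Relaxation.} Maximize $L(\cdot,a)$ over $\cQ$ for $a=0$ and for
each $a_j=\frac{\eta}{2\sqrt d}e^{j\eta/d}\le(3/\delta)^3$, $j\ge0$. Keep the
solution $q$ with the best value, and let $c$ be its offset.
\item \textbf{Rounding.} Set $\hat q=q-c$, and return $f_{k^2\hat q,a}$, where
$(k,a)$ attains $\ell(\hat q)$.
\end{itemize}

\begin{thm}\label{t:alg}
Assume $d\ge3$ and {\rm(A)}. The algorithm solves
$O\big(\frac d\eta\log\frac{d}{\eta\delta}\big)$ concave programs, and
\[
\ell(\hat q)\ge\Lambda_0-\gamma_d-\eta .
\]
If $c=0$ or $\hat q$ is hollow, then $\ell(\hat q)\ge\Lambda_0-\eta$. If the
relaxation is exact, the output approaches the set of maximum likelihood
estimates as $\eta\to0$.
\end{thm}

The term $\gamma_d$ cannot simply be dropped by changing the algorithm.

\begin{thm}\label{t:hard}
Consider as input a dimension $d\ge3$, rational points and weights satisfying
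{\rm(A)}, and $\eta>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in
time polynomial in the input size and $1/\eta$ always returns $q\in\cQ_0$ and
$a\ge0$ with $L(q,a)\ge\Lambda_0-\eta$.
\end{thm}

These theorems are proved in Appendices \ref{a:alg} and \ref{a:hard}.

\subsection{The M-step for the mixture model}

Let $t_{ij}>0$ be the probability, computed in the E-step, that $x_i$ belongs to
component $j$, and let $n_j=\sum_it_{ij}$. The M-step \cite{DLR} maximizes
$\sum_jn_j(\log\pi_j+L_j)$, where $L_j$ is $L$ with weights $t_{ij}/n_j$.
Condition (A) does not depend on the weights. For $d\ge3$, Theorem \ref{t:alg}
and $\pi_j=n_j/n$ thus solve the M-step within $\gamma_d+\eta$ per observation,
and within $\eta$ when each component has zero offset or is hollow. If a
component is replaced only when $L_j$ increases, the mixture likelihood never
decreases. This is a guarantee for the M-step, and not for the global maximum of
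the mixture likelihood.

\begin{rem}\label{r:cov}
No bounded loss holds for the rule
$\hat\Sigma=d\,\Pn(x-\hat\mu)(x-\hat\mu)^T$ of \cite{BGP}. For a sample from
\eqref{eq:f} of fixed size $n\ge(d+1)(d+2)/2$, its loss with respect to
$\Lambda_0$ tends to infinity in probability as $\sigma\to0$, however $\hat\mu$
and $\hat\sigma$ are chosen (Appendix \ref{a:near}).
\end{rem}

\section{Exactness of the relaxation}\label{s:exact}

\subsection{The case of dimension at least three}

We begin with deterministic data close to an ellipsoid. An affine change of
coordinates only adds a constant to $L$, so we take this ellipsoid to be the
unit sphere. Let $\cH$ be the space of quadratics $R$ with $\tr A_R=0$, and
consider the conditions
\begin{equation}\label{eq:K}
\|R\|\le K\,\Pn|R|\quad\text{for all }R\in\cH,\qquad\qquad
\Pn(|x|-1)^2\le\eps^2 .
\end{equation}
The first one holds, for some $K$, near any finite subset of the sphere which
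lies on no other quadric. The points may therefore cover only a cap, as with a
single sensor.

\begin{thm}\label{t:near}
Let $d\ge3$, $K>0$ and $r>1/(d-1)$. There is $\eps=\eps(d,K,r)>0$ such that the
relaxation is exact for all data satisfying {\rm(A)}, \eqref{eq:K} and
$\min_i|x_i|\ge r$. For $r<1/(d-1)$ and $K$ large enough, no such $\eps$ exists.
\end{thm}

Large samples from \eqref{eq:f} do contain points near the center, but too few
to destroy exactness. The noise need not be small.

\begin{thm}\label{t:sample}
Fix $d\ge3$ and $\bar\sigma<\infty$, and let $X_1,\dots,X_n$ be independent with
density \eqref{eq:f} and weights $1/n$. Then
\[
\lim_{n\to\infty}\ \inf_{\mu,\ \Sigma,\ 0<\sigma\le\bar\sigma}\
\mathbb P(\text{the relaxation is exact})=1 .
\]
The probability also tends to one as $\sigma\to0$, for fixed
$n\ge(d+1)(d+2)/2$.
\end{thm}

\subsection{The case of the plane}

For $d=2$, the direct fit of Fitzgibbon, Pilu and Fisher \cite{FPF} is the
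quadratic $P_F$ minimizing $\Pn P^2$ subject to $A_P\succ0$ and $\det A_P=1$.

\begin{thm}\label{t:plane}
Let $d=2$, fix $n\ge6$, and let $X_1,\dots,X_n$ be independent with density
\eqref{eq:f} and weights $1/n$. As $\sigma\to0$, each of the following events
has probability tending to $1/2$.
\begin{enumerate}
\item The relaxation is exact.
\item $\Lambda>\Lambda_0$, $\Lambda$ is not attained, and
$(q_j-1)/\sqrt{\det A_{q_j}}\to P_F$ for every sequence $q_j\in\cQ$ with
$\Pn q_j=1$ and $\ell(q_j)\to\Lambda$.
\end{enumerate}
\end{thm}

The three proofs are in Appendices \ref{a:near}, \ref{a:sample} and
\ref{a:plane}.

\section*{Conclusion}

From dimension three on, the likelihood of the ellipsoidal density can be
maximized through concave programs indexed by one scalar. For data on no
quadric, the relaxation loses at most $\gamma_d$ per observation, and for large
samples from the model it typically loses nothing. In the plane it connects the
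likelihood with a classical algebraic fit. Our results are theoretical, and the
numerical behaviour of the resulting EM algorithm remains to be studied.

\appendix

\section{Proofs and technical results}

\subsection{Proofs of Lemmas \ref{l:mass} and \ref{l:conc}}\label{a:lem}

Polar coordinates and the substitution $\rho=\sqrt q$ give
\[
\int f_{q,a}=\frac1{I(a)}\int_{\sqrt c}^\infty
(\rho^2-c)^{d/2-1}\rho\,e^{-(\rho-a)^2/2}\,d\rho ,
\]
and Lemma \ref{l:mass} follows since $d\ge2$.

Up to a constant, $L(q,a)=\frac12\log\det A-\frac12\Pn q+a\Pn\sqrt q$, which is
concave in $q$. By (A), $\Pn|\cdot|$ is a norm on quadratics. So $L\to-\infty$
when $\|q\|\to\infty$, and also when $\det A\to0$ with $q$ bounded. A maximizer
therefore exists. For $a>0$, the values $q(x_i)$ are constant along a segment of
maximizers, so (A) gives uniqueness. For $a=0$, the maximizer has $c=0$ and is
the Gaussian estimate.

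The triple $(\mu,A,c)$ is a smooth chart in which the differential of $c$ is
$P\mapsto P(\mu)$. At a point stationary in $(\mu,A)$, the differential of $L$
is thus $P\mapsto\frac12(\Pn(a/\sqrt q)-1)P(\mu)$. If $c=0$, then
$(q'-q)(\mu)\ge0$ for all $q'\in\cQ$, strictly so for $q'=q+1$. The criterion
follows by concavity. \qed

\subsection{The profile likelihood}

Call $q\in\cQ$ \emph{normalized} if $\Pn q=1$. Since $\ell$ is scale invariant,
it suffices to consider such $q$. Set
\[
\xi=\sqrt q,\qquad\tau=\Pn\xi,\qquad D=\Pn(\xi-1)^2=2(1-\tau).
\]
By (A), $D>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pn|q-1|\le2\sqrt D .
\end{equation}
We have
\begin{equation}\label{eq:ell}
\ell(q)=\tfrac12\log\det A+H(\tau)=\tfrac12\log\frac{\det A}{D}+h(\tau),
\end{equation}
where $h(\tau)=H(\tau)+\frac12\log(2(1-\tau))$ and
\begin{equation}\label{eq:H}
H(\tau)=\max_{k>0,\ a\ge0}\Big[d\log k-\tfrac12(k^2-2ak\tau+a^2)-\log I(a)\Big].
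\end{equation}
Let $m_j=m_j(a)=I(a)^{-1}\int_0^\infty\rho^{d-1+j}e^{-(\rho-a)^2/2}d\rho$.
Integration by parts gives
\begin{equation}\label{eq:rec}
m_j=a\,m_{j-1}+(d+j-2)\,m_{j-2}\qquad\text{if }d+j>2 .
\end{equation}
The next lemma is proved in Appendix \ref{a:norm}.

\begin{lem}\label{l:H}
For $0\le\tau<1$, the maximizer $(k,a)$ in \eqref{eq:H} is unique and continuous
in $\tau$.
\begin{enumerate}
\item It satisfies $k^2=ak\tau+d$. A pair with $a>0$ is the maximizer if and
only if $k^2=m_2$ and $k\tau=m_1$, and then $k\ge a$.
\item $H$ is convex and $H'=ak$. The quantity $\kappa=DH'(\tau)$ lies in
$[0,1)$, and $\kappa=1+O(D)$ as $\tau\to1$.
\item $h$ extends to a decreasing Lipschitz function on $[0,1]$, with
$h(0)-h(1)\le\frac12\log(4ed)$.
\end{enumerate}
\end{lem}

A normalized $q$ has offset $c<1$. It is the point $s=\sqrt c$ of the path of
normalized quadratics
\[
q_s=(1-s^2)\,q_0+s^2,\quad 0\le s<1,\qquad q_0=\frac{q-c}{1-c}\in\cQ_0 .
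\]
For $s>0$ we have $\partial_s\xi=\frac s{1-s^2}(1/\xi-\xi)$ along this path.
Hence \eqref{eq:ell} gives the main identity
\begin{equation}\label{eq:der}
\frac{d}{ds}\ell(q_s)=\frac{s}{1-s^2}\,\Delta(q_s),\qquad
\Delta(q)=H'(\tau)\,\Pn(1/\xi-\xi)-d .
\end{equation}
Since $1/\xi-\xi=(\xi-1)^2/\xi+2(1-\xi)$,
\begin{equation}\label{eq:T}
\Delta=\kappa\,(1+T)-d<T-(d-1),\qquad
T=\frac{\Pn[(\xi-1)^2/\xi]}{\Pn(\xi-1)^2}\le\frac1{\min_i\xi(x_i)} .
\end{equation}
A normalized maximizer of $\ell$ with $c>0$ must satisfy $\Delta=0$.

The following lemma locates the good fits to data near the sphere. Put
$q^\circ=|x|^2/\Pn|x|^2$ and $V=\max\{1,(d\lambda_{\min}(S))^{-d}\}$. Applying
\eqref{eq:K} to affine functions gives $S\succeq K^{-2}I$, so $V$ is bounded in
terms of $d$ and $K$.

\begin{lem}\label{l:loc}
Let $M\ge0$. There is a constant $C$, bounded by a universal polynomial in
$d,K,V,e^M$, with the following property. Assume {\rm(A)} and \eqref{eq:K} with
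$\eps\le1/C$. If $q$ is normalized and $\ell(q)\ge\ell(q^\circ)-M$, then
\[
q=1+t\,(|x|^2-1+R),\qquad t=\tr A/d,\quad R\in\cH,
\]
with $\|R\|\le C\eps$, $|t-(1-c)|\le C\eps$ and $D\le C\eps^2t^d\le CV\eps^2$.
Moreover,
\begin{equation}\label{eq:low}
q(x)\ge\min(|x|^2,1)-C\eps\qquad\text{for all }x .
\end{equation}
\end{lem}

\begin{proof}
The constants below are polynomial as stated. Let $N^2=\Pn|x|^2$. Then
$|N-1|\le\eps$, so $D(q^\circ)/\det A_{q^\circ}\le4\eps^2N^{2d-2}\le C\eps^2$.
By \eqref{eq:ell} and Lemma \ref{l:H}(3),
$D\le C\eps^2\det A\le C\eps^2t^d$. Also $1=\Pn q\ge\tr(AS)$, whence $t^d\le V$.
The formula for $q$ defines $R\in\cH$, and by \eqref{eq:cs},
\[
t\,\Pn|R|\le2\sqrt D+t\,\Pn\big||x|^2-1\big|
\le C\eps t^{d/2}+3\eps t\le C'\eps t .
\]
Thus $\|R\|\le C\eps$. As $|R(x)|\le\|R\|(1+|x|^2)$, the minimum of
$|x|^2-1+R$ is $-1+O(\eps)$. Hence $1-c=t(1+O(\eps))$ and $t\le1+C\eps$. Finally
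$q\ge1+t((1-C\eps)|x|^2-1-C\eps)$. The right side increases with $|x|$, and is
at least $|x|^2-C'\eps$ for $|x|\le1$. This gives \eqref{eq:low}.
\end{proof}

\subsection{Proof of Theorem \ref{t:gap}}\label{a:gap}

By (A), normalized quadratics form a bounded set, and \eqref{eq:cs} gives
$(\det A)^{1/d}\le C\sqrt D$. Therefore
\begin{equation}\label{eq:coer}
\ell(q)\le\Big(\frac12-\frac1d\Big)\log\det A+C ,
\end{equation}
where $C$ depends only on $d$ and on $\sup_P\|P\|/\Pn|P|$. So $\Lambda$ is
finite. For $d\ge3$, the superlevel sets of $\ell$ among normalized quadratics
are compact subsets of $\cQ$. This proves (1).

Along the path, $\xi\ge s$. Hence \eqref{eq:der} and \eqref{eq:T} give
\[
\frac d{ds}\ell(q_s)\le\frac{1-(d-1)s}{1-s^2},
\]
and the positive part of the right side has integral $\gamma_d$. This proves
(2). If $q_0$ is hollow, then $q_s(x_i)\ge(d-1)^{-2}$ for all $s$ and $i$. So
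$\Delta<0$ on the whole path, which proves (3).

For optimality, fix a probability measure supported by a finite subset of the
unit sphere lying on no other quadric. Give it total weight $1-\eps^2$, and put
the weight $\eps^2$ on a point $z$ with $|z|=r<1$. Then (A) holds, and
\eqref{eq:K} holds with $K$ independent of $r$ and of $\eps\le1/2$. Let
$\eps\to0$ with $s$ fixed. For $q^\circ_s$, we have $\xi=1+O(\eps^2)$ on the
sphere and $\xi(z)\to r_s=\sqrt{s^2+(1-s^2)r^2}$. So
$D\sim\eps^2(1-r_s)^2$, and
\[
\ell(q^\circ_s)=h(1)-\log\eps+g(s)+o(1),\qquad
g(s)=\tfrac d2\log(1-s^2)-\log(1-r_s).
\]
Now let $q\in\cQ_0$ be normalized with $\ell(q)\ge\ell(q^\circ)$. Lemma
\ref{l:loc} gives $\|q-|x|^2\|=O(\eps)$ and $D\to0$, while
$D\ge\eps^2(\xi(z)-1)^2=\eps^2(1-r+o(1))^2$. Therefore
$\Lambda_0\le h(1)-\log\eps+g(0)+o(1)$, and
\begin{equation}\label{eq:sharp}
\liminf_{\eps\to0}\,(\Lambda-\Lambda_0)\ge\sup_{s<1}g(s)-g(0),\qquad
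g'(s)=\frac s{1-s^2}\Big(\frac1{r_s}-(d-1)\Big).
\end{equation}
For $r=0$ we have $r_s=s$, and the lower bound is $\gamma_d$. \qed

\subsection{Proof of Theorem \ref{t:alg}}\label{a:alg}

Let $(k^2q^*,a)$ attain $\Lambda$, with $q^*$ normalized, and let $A$ and $D$
refer to $q^*$. We first bound $a$. The quadratic
$q_G=(x-\bar x)^T(dS)^{-1}(x-\bar x)$ is normalized, and $P=q_G-1$ shows that
$\delta\le2$. Since $H$ is nondecreasing and $h$ decreases,
\[
-\tfrac12\log\det(dS)+H(0)\le\ell(q_G)\le\ell(q^*)
\le\tfrac12\log\det A+H(0)+\tfrac12\log(2/D).
\]
By \eqref{eq:cs}, $\delta\tr(AS)\le2\sqrt D$. Hence
\[
D/2\le\det(dAS)\le(\tr AS)^d\le(2\sqrt D/\delta)^d ,
\]
which gives $\sqrt{D/2}\ge(\delta/3)^{d/(d-2)}\ge(\delta/3)^3$. By Lemma
\ref{l:H}, $a^2D\le\kappa<1$. So $a\le(3/\delta)^3$.

The function $I(a)=\int(z+a)_+^{d-1}e^{-z^2/2}dz$ is increasing. If $a<a_0$,
then $k\le a+\sqrt d$ yields $L(k^2q^*,0)\ge\Lambda-ak\ge\Lambda-\eta$.
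Otherwise some grid point is $\lambda a$ with $e^{-\eta/d}\le\lambda\le1$, and
\[
L(\lambda^2k^2q^*,\lambda a)\ge\Lambda+d\log\lambda\ge\Lambda-\eta .
\]
The first step thus finds $q$ with $\ell(q)\ge\Lambda-\eta$, and both bounds
follow from Theorem \ref{t:gap}. As $\eta\to0$, the normalized versions of $q$
stay in a compact set by \eqref{eq:coer}, and their limit points maximize
$\ell$. If the relaxation is exact, these limit points have zero offset. The
last assertion follows from the continuity of the rounding step. \qed

\subsection{Proofs of Theorem \ref{t:near} and Remark \ref{r:cov}}\label{a:near}

For small $\eps$, \eqref{eq:low} shows that every normalized maximizer has
$\min_i\xi(x_i)\ge1/(d-1)$. Then $\Delta<0$ by \eqref{eq:T}, which forces $c=0$.
If $r<1/(d-1)$, then $g'(s)>0$ for small $s>0$ in \eqref{eq:sharp}, so
$\Lambda>\Lambda_0$ in that example for all small $\eps$. This proves the
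theorem.

For samples from \eqref{eq:f} we may take $\mu=0$ and $\Sigma=I$. Then $X=WU$,
where $U$ is uniform on the sphere and $W$ is independent of $U$, with density
proportional to $w^{d-1}e^{-(w-1)^2/(2\sigma^2)}$ on $w>0$. As $\sigma\to0$,
$Z=(W-1)/\sigma$ tends to $N(0,1)$ in total variation and in all moments. For
fixed $n$ and a sequence $\sigma\to0$, we may therefore assume that
\begin{equation}\label{eq:couple}
X_i=(1+\sigma Z_i)\,U_i ,
\end{equation}
with standard normal $Z_i$ not depending on $\sigma$. Let
$n\ge(d+1)(d+2)/2$. Almost surely, (A) holds along the sequence, and no nonzero
element of $\cH$ vanishes at all the $U_i$. So \eqref{eq:K} eventually holds
with $K$ fixed and $\eps=O(\sigma)$.

The quadratic $(x-\hat\mu)^T\hat\Sigma^{-1}(x-\hat\mu)$ of Remark \ref{r:cov} is
normalized. If its loss stayed bounded along a subsequence, Lemma \ref{l:loc}
would give $\hat\mu\to0$ and $\hat\Sigma\to I$. Then
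$\frac dn\sum_iU_iU_i^T=I$, an event of probability zero. \qed

\subsection{Proof of Theorem \ref{t:sample}}\label{a:sample}

The assertion for fixed $n$ follows from \eqref{eq:couple} and Theorem
\ref{t:near}. For the first assertion, take again $X=WU$. By a subsequence
argument, it suffices to treat $n\to\infty$ with
$\sigma=\sigma_n\to\sigma_*\in[0,\bar\sigma]$. The statements below hold with
probability tending to one, simultaneously for all normalized maximizers $q$ of
$\ell$. The symbols $\mu,A,c,k,a$ refer to $q$. By Chebyshev's inequality and a
finite net, $\Pn|P|$ and $\Pn\sqrt{|P|}$ converge to their expectations under
the limiting law, uniformly over bounded sets of quadratics.

\medskip\noindent\emph{Step 1: localization.}
Suppose first that $\sigma_*>0$. Then the constant in \eqref{eq:coer} is bounded
and $\ell(q^\circ)$ converges, so $q$ stays in a fixed compact subset of $\cQ$.
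On this set $\ell(q)$ converges uniformly to $\max_{k,a}\E\log f_{k^2q,a}(X)$,
up to a constant, where $X$ has the limiting density $f$. By Jensen's inequality
and Lemma \ref{l:mass}, $\E\log(f_{k^2q,a}/f)\le0$, with equality only if
$f_{k^2q,a}=f$. Equality forces $c=0$ and then, comparing means and covariances,
$q\propto|x|^2$. Hence, using Lemma \ref{l:H}(1),
\[
q\to|x|^2/\E W^2,\qquad a\to1/\sigma_*,\qquad k^2\to m_2(1/\sigma_*).
\]

Suppose now that $\sigma_*=0$. Lemma \ref{l:loc} applies with a fixed $K$ and
$\eps=2\sigma_n$. The quadratic $\phi=R/\sigma_n$ has bounded norm, and
\[
\frac{q(X)-1}{t\sigma_n}=2Z+\phi(U)+O\big(\sigma_n(1+Z^2)\big).
\]
For standard normal $Z$ and any real $y$, $\E|2Z+y|\ge2\E|Z|>1$. The law of
large numbers, uniform over bounded $\phi$, and \eqref{eq:cs} give
$t^2\sigma_n^2/4\le D\le C\sigma_n^2t^d$. Since $d\ge3$, we get $t\ge1/C$ and
$D\ge\sigma_n^2/C$. Also $k/a=\tau+dD/\kappa\to1$.

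In both cases $\|q\|$, $\|A^{-1}\|$ and $k/a$ are bounded.

\medskip\noindent\emph{Step 2: the center avoids the data.}
The density of $X$ on $\{|x|\le1/2\}$ is bounded uniformly in
$\sigma\le\bar\sigma$. As $d\ge3$, a union bound gives $\min_i|X_i|\ge n^{-2/5}$.

Write $q=q_++2b^Tx$, where $q_+=x^TAx+\beta\in\cQ$ is the even part and
$b=-A\mu$. Since $q(\pm x)\ge0$, the ratio $y=2b^Tx/q_+$ lies in $[-1,1]$, where
$\sqrt{1+y}\le1+y/2-y^2/12$. The inequality $L(k^2q,a)\ge L(k^2q_+,a)$ therefore
implies
\[
\frac13\,\Pn\frac{(b^Tx)^2}{q_+^{3/2}}\ \le\
b^T\,\Pn\frac{x}{\sqrt{q_+}}-\frac ka\,b^T\,\Pn x .
\]
Keeping only the points with $|x|\le2$ shows that the left side is at least
$|b|^2/C$. For fixed $(A,\beta)$ in the compact range given by Step 1, the
function $x/\sqrt{q_+}$ is bounded and odd, hence centered. On
$\{|x|\ge n^{-2/5}\}$ it is $Cn^{4/5}$-Lipschitz in $(A,\beta)$. Hoeffding's
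inequality on a net of mesh $n^{-2}$ thus bounds $|\Pn(x/\sqrt{q_+})|$ by
$C\sqrt{\log n/n}$, uniformly in $(A,\beta)$. The same bound holds for
$|\Pn x|$ by Chebyshev's inequality. So $|\mu|\le C\sqrt{\log n/n}=o(n^{-2/5})$,
and
\begin{equation}\label{eq:xi}
\xi(X_i)\ge(1-o(1))\sqrt{X_i^TAX_i}\qquad\text{uniformly in }i .
\end{equation}

\medskip\noindent\emph{Step 3: the sign of $\Delta$.}
Let $\sigma_*>0$, put $a_*=1/\sigma_*$, and evaluate the $m_j$ at $a_*$. They
are the moments of $W/\sigma_*$ under the limiting law. Since $\E W^{-2}$ is
bounded, the law of large numbers applies to $1/W$. By \eqref{eq:der},
\eqref{eq:xi} and \eqref{eq:rec} with $j=2$ and $j=0$,
\[
\Delta\le a_*m_2m_{-1}-a_*m_1-d+o(1)=-(d-2)\,m_2\,m_{-2}+o(1)<0 .
\]
Let $\sigma_*=0$. By \eqref{eq:low}, $\xi(X_i)<2/3$ implies $W_i\le3/4$.
Separating these points, and using \eqref{eq:xi} and $D\ge\sigma_n^2/C$, we get
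\[
T\le\frac32+\frac{C}{\sigma_n^2}\,\Pn\big[W^{-1}\mathbf 1_{W\le3/4}\big].
\]
The last term has expectation $O(\sigma_n^{-3}e^{-1/(32\sigma_n^2)})\to0$. So
$T\le2\le d-1$, and $\Delta<0$ by \eqref{eq:T}. In both cases $c=0$. \qed

\subsection{Proof of Theorem \ref{t:plane}}\label{a:plane}

We use \eqref{eq:couple} with $U_i=(\cos\theta_i,\sin\theta_i)$. On the circle,
$\cH$ is the space of trigonometric polynomials of degree at most two. Let
$\hat Z$ be the projection of $(Z_i)$ onto the orthogonal complement of
$\{(\phi(U_i))_i:\phi\in\cH\}$.

\medskip\noindent\emph{Step 1: the residual skewness is nonzero.}
Put $v_i=\prod_{j\le6,\,j\ne i}1/\sin((\theta_i-\theta_j)/2)$ for $i\le6$, and
$v_i=0$ for $i>6$. Identify $U_i$ with a complex number $z_i$. For $i\le6$,
$v_i$ equals $z_i^2/\prod_{j\le6,\,j\ne i}(z_i-z_j)$ up to a common factor. On
the circle, $z^2\phi(z)$ is a polynomial of degree at most four, so its fifth
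divided difference vanishes. Hence $v$ lies in the orthogonal complement above.

The sum $\sum v_i^3$ is a ratio of analytic functions of the angles. It is not
identically zero: if $(\theta_1,\theta_2,\theta_3)=(-u,0,u)$ with $u\to0$ and
the other angles are generic, then $u^2v$ tends to a nonzero multiple of
$(1,-2,1,0,\dots,0)$. For almost all angles, $\sum\hat Z_i^3$ is therefore a
nonzero odd polynomial in $(Z_i)$. It is positive with probability $1/2$ and
negative with probability $1/2$. We now fix such a realization and let
$\sigma\to0$.

\medskip\noindent\emph{Step 2: near-maximizers.}
Let $\cN$ be the set of normalized $q$ with $\ell(q)\ge\Lambda-\sigma$. By Lemma
\ref{l:loc}, each has the form $q=1+t(|x|^2-1+2\sigma\phi)$, with $t$ and
$\phi\in\cH$ bounded. Put $y_i=Z_i+\phi(U_i)$. Then
\begin{equation}\label{eq:exp}
\xi(X_i)-1=t\sigma\,(y_i+O(\sigma)),\qquad\det A=t^2(1+O(\sigma)),
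\end{equation}
and $|y|^2=|\hat Z|^2+|y-\hat Z|^2$ is bounded away from zero. The factor $t$
cancels in \eqref{eq:ell}:
\[
\ell(q)=h(1)-\log\sigma-\tfrac12\log(|y|^2/n)+O(\sigma).
\]
Since $\sum\hat Z_i=0$, a normalized element of $\cQ$ with $t=1/2$ achieves
$y=\hat Z+O(\sigma)$: take the $\phi$ giving $y=\hat Z$, and adjust its constant
term by $O(\sigma)$. Hence $y=\hat Z+o(1)$ uniformly on $\cN$.

Moving along the path $(q_s)$ through $q\in\cN$ changes only $t$, which stays
bounded, so \eqref{eq:exp} remains valid. On the whole path,
$\kappa=1+O(t^2\sigma^2)$ and $T=1-\Pn(\xi-1)^3/D+O(t^2\sigma^2)$. By
\eqref{eq:T} with $d=2$,
\[
\Delta=-t\sigma\Big(\frac{\sum\hat Z_i^3}{\sum\hat Z_i^2}+o(1)\Big),
\]
uniformly over all these paths. Note also that $\cN\cap\cQ_0$ is compact, since
$A=I+O(\sigma)$ there.

\medskip\noindent\emph{Step 3: conclusion.}
If $\sum\hat Z_i^3>0$, then for small $\sigma$, $\ell$ strictly decreases along
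these paths. So $\Lambda$ is attained, and only on $\cQ_0$.

If $\sum\hat Z_i^3<0$, then $\ell$ strictly increases along them. So $\Lambda$
is not attained, and $\Lambda_0<\Lambda$ by compactness. Whenever $A_P\succ0$
and $\Pn P=0$, the quadratic $1+uP$ is a normalized element of $\cQ$ for small
$u>0$, and
\[
\lim_{u\downarrow0}\ell(1+uP)=F(P):=h(1)+\frac12\log\frac{4\det A_P}{\Pn P^2}.
\]
Letting $s\to1$ gives $\ell(q)<F(q-1)\le F(P_F)$ on $\cN$. Optimality of the
constant term of $P_F$ gives $\Pn P_F=0$, so $\Lambda=F(P_F)$. Thus
$(q_j-1)/\sqrt{\det A_{q_j}}$ is a minimizing sequence for the Euclidean norm
$(\Pn P^2)^{1/2}$ on the closed convex set $\{A_P\succ0,\ \det A_P\ge1\}$. It
converges to the unique minimizer, which is $P_F$. \qed

\section{Results on the normalization constant}\label{a:norm}

We prove Lemma \ref{l:H}. The bracket in \eqref{eq:H} tends to $-\infty$ as
$k\to0$ or $k+a\to\infty$, locally uniformly in $\tau<1$. In the variables
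$\alpha=k^2$ and $\beta=ak$, it equals
\[
-\frac\alpha2+\beta\tau
-\log\int_0^\infty\rho^{d-1}e^{-\alpha\rho^2/2+\beta\rho}\,d\rho ,
\]
which is strictly concave. The maximizer is therefore unique and continuous in
$\tau$. As a maximum of affine functions of $\tau$, $H$ is convex, with
derivative $ak$. Since $(\log I)'=m_1-a$, the optimality conditions are
$k^2=ak\tau+d$ and $k\tau\le m_1$, with equality if $a>0$. By \eqref{eq:rec},
$m_2=am_1+d$ and $m_1=a+(d-1)m_{-1}>a$. This proves (1).

The same identities and Jensen's inequality give
\[
v:=m_2-m_1^2=d-(d-1)\,m_1m_{-1}<1 .
\]
If $a=0$, then $\kappa=0$. Otherwise
$\kappa=2a(k-m_1)=2av/(k+m_1)<1$.

Now let $\tau\to1$. The case $a=0$ requires $\tau\le m_1(0)/\sqrt d<1$, so
eventually $a>0$ and $1-\tau^2=v/m_2$. This forces $a\to\infty$. For each
integer $p\ge0$,
$\int_0^\infty\rho^pe^{-(\rho-a)^2/2}d\rho=\sqrt{2\pi}\,a^p(1+O(a^{-2}))$. Hence
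$m_j=a^j(1+O(a^{-2}))$ for $j=-1,1,2$. It follows that $v=1+O(a^{-2})$,
$D\sim a^{-2}$ and $\kappa=1+O(a^{-2})$, which proves (2).

Finally, $h'=(\kappa-1)/D$ is negative and bounded. At $\tau=0$ the maximizer is
$(\sqrt d,0)$, and Stirling's bound gives
$I(0)=2^{d/2-1}\Gamma(d/2)\ge\sqrt{\pi/d}\,(d/e)^{d/2}$. So
$h(0)\le\frac12\log(2d/\pi)$. Taking $k=a=D^{-1/2}$ in \eqref{eq:H} and letting
$D\to0$ gives $h(1)\ge-\frac12\log(2\pi e)$. This proves (3). \qed

\section{Hardness of the exact M-step}\label{a:hard}

We prove Theorem \ref{t:hard} by reduction from the clique number $\omega$ of a
graph with a nonempty edge set $E$. We use Nesterov's encoding by a cubic form
\cite{Nes}. Take one coordinate for each vertex and each edge, let $d$ be their
total number, and put $\Pi(u)=\sum_{\{i,j\}\in E}u_iu_ju_{\{i,j\}}$. The
Motzkin--Straus theorem \cite{MS} states that $\sum_{\{i,j\}\in E}y_iy_j$ has
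maximum $\frac12(1-1/\omega)$ on the probability simplex. With the
Cauchy--Schwarz inequality in the edge coordinates, it gives
\begin{equation}\label{eq:MS}
\max_{|u|=1}\Pi(u)=\max_{0\le\alpha\le1}\alpha\sqrt{1-\alpha}\,
\sqrt{\tfrac12(1-1/\omega)}=\sqrt{\tfrac2{27}(1-1/\omega)} .
\end{equation}
Let $\zeta=d^{-N}$, $\eps=\zeta^4$ and $\eta=\eps^3$, where $N$ is a large
absolute integer. Below, $O(\cdot)$ hides factors polynomial in $d$ and
independent of $N$.

\medskip\noindent\emph{The data.}
Let $U$ be uniform on the unit vectors $\pm e_i$ and $(\pm3e_i\pm4e_j)/5$,
$i\ne j$. Its law is symmetric, and $\E UU^T=I/d$. Let $B$ have entries $\pm1$
on a uniformly chosen triple of coordinates, and zeros elsewhere. The three
signs are uniform, and are conditioned to have product $-1$ when the triple is a
monomial of $\Pi$. Then
\[
|B|^2=3,\qquad\E B=0,\qquad\E BB^T=\frac3dI,\qquad
\E(B^Tu)^3=-6\,\Pi(u)\Big/\binom d3 .
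\]
Let $\Pn$ be the mixture of the laws of $U$ and $\eps^2\zeta B$, with weights
$1-\eps^2$ and $\eps^2$. This input has polynomial size.

For $R\in\cH$, the average of the $R(\pm e_i)$ is the constant term. These
values then give the linear and diagonal coefficients, and the remaining atoms
of $U$ give the other coefficients, all with bounded factors. So \eqref{eq:K}
holds with $K=O(1)$. It also follows that only multiples of $|x|^2-1$ vanish on
the atoms of $U$, so (A) holds. Lastly $S\succeq(1-\eps^2)I/d$, so $V\le2$.

\medskip\noindent\emph{Reduction to the center.}
Suppose we are given $q\in\cQ_0$, with center $\mu$, such that
$\ell(q)\ge\Lambda_0-\eta$. Normalize $q$, and let $(k,a)$ attain $\ell(q)$. By
Lemma \ref{l:loc}, $A=I+O(\eps)$, $\mu=O(\eps)$ and $D=O(\eps^2)$. Define
$\tau'$ by $1-\tau'=4e^3d\,(1-\tau)$. Lemma \ref{l:H}(3) gives
$H(\tau)-H(\tau')\ge1$. By convexity, $1/(ak)\le\tau-\tau'=O(\eps^2)$. Hence
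$k/a=\tau+d/(ak)=1+O(\eps^2)$ and $a^{-2}=O(\eps^2)$.

Put $G=k^2A/a^2=I+O(\eps)$ and $F(\nu)=\Pn(|G^{1/2}(x-\nu)|-1)^2$. When only the
center $\nu$ varies, $L$ is a constant minus $a^2F(\nu)/2$. Therefore
\begin{equation}\label{eq:F}
F(\mu)\le\inf F+2\eta/a^2=\inf F+O(\eps^5).
\end{equation}
The function $\nu\mapsto\E(|G^{1/2}(U-\nu)|-1)^2$ is even, with Hessian
$2I/d+O(\eps)$ for $\nu=O(\eps)$. Expanding also the contribution of $B$, we
obtain, for $\eps^2m=O(\eps)$,
\[
F(\eps^2m)=\text{const}+\eps^4\big[\Phi(m)+O(\eps)(1+|m|^2)\big],\qquad
\Phi(m)=\frac{|m|^2}d-2\,\E|m-\zeta B| .
\]
Note that $\Phi(m)=|m|^2/d-2|m|+O(\zeta)$. Take $m=\mu/\eps^2$. Comparing with
$\nu=0$ in \eqref{eq:F} gives $|m|\le3d$. Then
$\Phi(m)\le\Phi(m')+O(\zeta^4)$ for all $|m'|\le3d$, and choosing $|m'|=d$ shows
that $|m|\ge d/2$.

\medskip\noindent\emph{Recovery of the clique number.}
For $\rho\ge1$, $|u|=1$ and $y=B^Tu$,
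\[
|\rho u-\zeta B|=\rho-\zeta y+\frac{\zeta^2(3-y^2)}{2\rho}
+\frac{\zeta^3y(3-y^2)}{2\rho^2}+O(\zeta^4).
\]
Taking expectations, $\Phi(\rho u)$ is a function of $\rho$ alone, minus
$6\zeta^3\Pi(u)/(\binom d3\rho^2)$, plus $O(\zeta^4)$. Comparing $m$ with the
points of the same norm gives
\[
\Pi(m/|m|)\ge\max_{|u|=1}\Pi(u)-O(\zeta).
\]
The values \eqref{eq:MS} for $2\le\omega\le d$ are separated by a constant
multiple of $d^{-2}$. For $N$ large, $\omega$ can thus be computed from $\mu$ in
polynomial time. \qed

\end{document}
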